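# Just Take the Max: A Short Proof of Tight Bounds for Untrialed Machine Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) of a machine learning (ML) model measures the effect of the version that was trialed, which may soon be replaced. Chen and Oberst (2025) showed how data from such a trial bound the expected outcome under an untrialed model, and proved that their bounds are tight. We give a short, elementary proof of both results under the same assumptions. For validity, we compare potential outcomes patient by patient and then average. For tightness, we replace each potential outcome by the largest outcome under a trialed model that it is known to dominate. This leaves the trial data unchanged and turns the inequalities behind the lower bound into equalities. The upper bound is symmetric.

## 1 Introduction

A hospital that has trialed an ML alerting system will eventually want to retrain it. The retrained model alerts on different patients, and clinicians may trust it to a different degree. Its effect on patient outcomes is therefore generally not identified by the old trial.

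Chen and Oberst (2025) show that the old trial is nonetheless informative. They assume that outcomes are bounded, that better model performance does no harm when the model's output is held fixed, and that performance is irrelevant under a "neutral" output. Their main result is a pair of bounds on the expected outcome under any new model (their Theorem 3.1), which they show to be tight (their Theorem 3.2).

Their proof of validity works with conditional distributions, and their proof of tightness builds new causal models out of those distributions. We work with each patient's potential outcomes throughout and take expectations last. This removes the need for graphical calculus, auxiliary lemmas and conditional quantile functions.

We make two contributions:

- We prove the bounds (Theorem 3.1), including the variant that pools trial arms, from one pointwise comparison and one use of randomization.
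- We prove tightness (Theorem 3.2), simultaneously for all new models, using one formula for each extremal causal model. Its policy value is read off from the equality case of the first proof.

**Related literature:** Both theorems are due to Chen and Oberst (2025), as is the idea that the extremal outcomes should be step functions of performance. Theirs is the only earlier proof we know of. We follow the numbering of their conference version.

Our technique comes from partial identification. Manski (1990) fills in unobserved outcomes with their extreme values. Manski (1997) obtains sharp bounds from each individual's smallest and largest monotone response functions, including for partially ordered treatments. We apply that idea to a patient's outcomes under all trialed models at once. In off-policy evaluation, Khan et al. (2023, Section 3.3) observe that transitivity allows a monotone regression function to be set to its best lower bound at all unobserved points simultaneously. Step 1 of our tightness proof uses the same principle.

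Zhang et al. (2026) extend the framework of Chen and Oberst to use the correctness of individual predictions, and do not claim tightness for their bounds. They note that the expected maximum of potential outcomes over trialed models would be a natural lower bound, but cannot be computed from trial data in their setting. Our proof uses such a maximum. Here its expectation is identified, because the covariates determine a model that attains it.

## 2 Model and Problem Setup

**Notation:** A *model*, or *policy*, is a map $\pi$ from covariates $x\in\mathcal X$ to actions $a\in\mathcal A$, with known performance $f_M(\pi)\in\mathbb R$. For each patient, the trial records the cluster $D$, the deployed model $\Pi$, its performance $M$, the covariates $X$, the action $A$ and the outcome $Y\in\mathbb R$. We write $\mathcal T$ for the set of trialed models. As is implicit in Chen and Oberst (2025), $\mathcal T$ is finite, each of its members is deployed with positive probability, and all given functions and sets are measurable.

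**Example 1 (Alerting Systems).** Let $\mathcal A=\{0,1\}$, where $1$ is an alert, and let $Y$ indicate survival. A trial compares a control policy $\pi_0$, which never alerts, with models $\pi_1$ and $\pi_2$ of performance $0.6$ and $0.8$.

**Assumption 2.1 (Data Generating Process).** The data follow the structural causal model (SCM)

$$
\begin{aligned}
D&=f_D(\epsilon_D), & \Pi&=\pi_D, & M&=f_M(\Pi),\\
X&=f_X(\epsilon_X), & A&=\Pi(X), & Y&=f_Y(A,X,M,\epsilon_Y),
\end{aligned}
$$

with mutually independent noise variables $\epsilon_D,\epsilon_X,\epsilon_Y$.

In particular, $\Pi$ is independent of $(X,\epsilon_Y)$. This is the only independence we use.

## 3 Identification and Bounds

**Goal:** Define the potential outcomes

$$
Y(a,m):=f_Y(a,X,m,\epsilon_Y),\qquad Y(\pi):=Y\big(\pi(X),f_M(\pi)\big).
$$

The observed outcome is $Y=Y(\Pi)$. We wish to bound the *policy value* $\mathbb E[Y(\pi_e)]$ of a new model $\pi_e$. As in the original work, the next three assumptions are pointwise restrictions on potential outcomes.

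**Assumption 3.1 (Performance Monotonicity).** For every action $a$, $Y(a,m)\le Y(a,m')$ whenever $m<m'$.

**Assumption 3.2 (Neutral Actions).** For some action $a_0$, $Y(a_0,m)=Y(a_0,m')$ for all $m,m'$.

**Assumption 3.3 (Bounded Outcomes).** All outcomes $Y(a,m)$ lie in a fixed interval $[Y_{\min},Y_{\max}]$.

The bounds compare $\pi_e$ with trialed models that take the same action.

**Definition 3.1 (Policy/Model Sets).** For $x\in\mathcal X$, let

$$
\begin{aligned}
\mathbf\Pi^e(x)&:=\{\pi\in\mathcal T:\pi(x)=\pi_e(x)\},\\
\mathbf\Pi^e_{\le}(x)&:=\{\pi\in\mathbf\Pi^e(x):f_M(\pi)\le f_M(\pi_e)\},\\
\mathbf\Pi^e_{\ge}(x)&:=\{\pi\in\mathbf\Pi^e(x):f_M(\pi)\ge f_M(\pi_e)\}.
\end{aligned}
$$

Let $\tilde{\mathbf\Pi}^e_{\le}(x)$ be the set of maximizers of $f_M$ in $\mathbf\Pi^e_{\le}(x)$, and let $\tilde{\mathbf\Pi}^e_{\ge}(x)$ be the set of minimizers of $f_M$ in $\mathbf\Pi^e_{\ge}(x)$. Any of these sets may be empty. Finally, let

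$$
\big(S_L(x),S_U(x)\big):=
\begin{cases}
\big(\tilde{\mathbf\Pi}^e_{\le}(x),\ \tilde{\mathbf\Pi}^e_{\ge}(x)\big) & \text{if }\pi_e(x)\ne a_0,\\
\big(\mathbf\Pi^e(x),\ \mathbf\Pi^e(x)\big) & \text{if }\pi_e(x)=a_0.
\end{cases}
$$

**Theorem 3.1 (Bounds; Chen and Oberst, 2025).** *Under Assumptions 2.1 and 3.1–3.3, every policy $\pi_e$ satisfies*

$$
L(\pi_e)\le\mathbb E[Y(\pi_e)]\le U(\pi_e),
$$

*where $L(\pi_e):=\mathbb E[\ell(X)]$, $U(\pi_e):=\mathbb E[u(X)]$, and*

$$
\ell(X):=
\begin{cases}
\mathbb E[Y\mid X,\Pi\in S_L(X)] & \text{if }S_L(X)\ne\varnothing,\\
Y_{\min} & \text{otherwise,}
\end{cases}
$$

$$
u(X):=
\begin{cases}
\mathbb E[Y\mid X,\Pi\in S_U(X)] & \text{if }S_U(X)\ne\varnothing,\\
Y_{\max} & \text{otherwise.}
\end{cases}
$$

*The same holds for the pooled bounds, in which $\mathbf\Pi^e_{\le}$ and $\mathbf\Pi^e_{\ge}$ take the place of $\tilde{\mathbf\Pi}^e_{\le}$ and $\tilde{\mathbf\Pi}^e_{\ge}$.*

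Splitting $\ell$ and $u$ according to whether $\pi_e(X)=a_0$ gives exactly the four-term expressions of the original statement.

The idea of the proof is as follows. A patient assigned to a model in $S_L(X)$ would have done at least as well under $\pi_e$. By randomization, such patients are representative of everyone with the same covariates. Appendix A gives the complete proofs of this theorem and the next.

**Theorem 3.2 (Tightness; Chen and Oberst, 2025).** *Let $P$ be a distribution of $(X,Y,A,M,\Pi,D)$ that arises from some SCM satisfying Assumptions 2.1 and 3.1–3.3. Then there are SCMs $\mathcal M_L$ and $\mathcal M_U$, each satisfying these assumptions and inducing $P$, such that for every policy $\pi_e$ the unpooled bounds are attained:*

$$
\mathbb E_{\mathcal M_L}[Y(\pi_e)]=L(\pi_e),\qquad
\mathbb E_{\mathcal M_U}[Y(\pi_e)]=U(\pi_e).
$$

**What does the worst case look like?** Start from any SCM that satisfies the assumptions and induces $P$. Keep each patient's outcomes under the trialed models, and lower every other potential outcome as far as the assumptions permit.

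**Example 1 (continued).** Take $a_0=0$ and a patient on whom both $\pi_1$ and $\pi_2$ alert. In $\mathcal M_L$, this patient's outcome without an alert is $Y(\pi_0)$. With an alert from a model of performance $m$, it is $Y_{\min}$ for $m<0.6$, $Y(\pi_1)$ for $0.6\le m<0.8$, and $Y(\pi_2)$ for $m\ge0.8$. An alert from a new model of performance $0.7$ thus gives exactly the outcome under $\pi_1$, which is the arm that the lower bound uses.

## 4 Comparison with the Original Proof

The table shows what replaces each part of the argument of Chen and Oberst (2025). None of their results is used in our proof.

| Task | Original proof | Proof in Appendix A |
|---|---|---|
| Link potential outcomes to data | Consistency and conditional ignorability, via a single-world intervention graph | $Y=Y(\Pi)$, and independence of $\Pi$ and $(X,\epsilon_Y)$ |
| Bound the policy value | Three lemmas, applied over a four-part partition | One pointwise comparison, averaged in (3) |
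| Construct $\mathcal M_L$ | New noise and a four-case definition using conditional quantile functions | One maximum, (4), with the original noise |
| Recover $P$ | Matching conditional distributions | The observed variables are unchanged |
| Evaluate $\mathcal M_L$ | A second four-part computation | The equality case of (2) |

The original argument also passes through $\mathbb E[Y\mid X,A=\pi_e(X),M=f_M(\pi_e)]$. If no trialed model has the same performance as $\pi_e$, this conditions on an event of probability zero and must be interpreted structurally. Our proof does not need this quantity.

## 5 Conclusion and Limitations

We have shown that the bounds of Chen and Oberst are the average of a patient-level inequality, and that they are tight because this inequality can be made an equality without changing the data.

Our contribution is the proof alone, and it has two limitations. First, we define the extremal SCMs from an SCM that induces $P$. This suffices for Theorem 3.2, which asserts existence, but the original construction has the merit of being written directly in terms of $P$. Second, like the original, our tightness proof relies on performance being totally ordered. With vector-valued performance, the trialed models below $\pi_e$ need not include a greatest one, and Step 3 below would no longer apply.

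## Appendix A: Proofs

We compare action–performance pairs $t=(a,m)$ by

$$
(a,m)\preceq(a',m')\quad\Longleftrightarrow\quad a=a'\ \text{ and }\ (m\le m'\ \text{ or }\ a=a_0).
$$

This relation is reflexive and transitive, and it holds in both directions between any two pairs with action $a_0$. Assumptions 3.1 and 3.2 are together equivalent to

$$
t\preceq t'\ \Longrightarrow\ Y(t)\le Y(t'). \tag{1}
$$

Write $t_\pi:=(\pi(X),f_M(\pi))$, so that $Y(\pi)=Y(t_\pi)$. We say that $\pi$ is *below* $\pi'$, and $\pi'$ is *above* $\pi$, when $t_\pi\preceq t_{\pi'}$.

### A.1 Proof of Theorem 3.1

Every model in $S_L(X)$, pooled or not, is below $\pi_e$. Since $Y=Y(\Pi)$, property (1) and Assumption 3.3 give

$$
Y\le Y(\pi_e)\ \text{ when }\Pi\in S_L(X),\qquad
Y_{\min}\le Y(\pi_e)\ \text{ when }S_L(X)=\varnothing. \tag{2}
$$

The pair $(X,Y(\pi_e))$ is a function of $(X,\epsilon_Y)$, so it is independent of $\Pi$. Hence, when $S_L(X)\ne\varnothing$,

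$$
\mathbb E[Y\mid X,\Pi\in S_L(X)]
\ \le\ \mathbb E[Y(\pi_e)\mid X,\Pi\in S_L(X)]
\ =\ \mathbb E[Y(\pi_e)\mid X]. \tag{3}
$$

With the second half of (2), this shows that $\ell(X)\le\mathbb E[Y(\pi_e)\mid X]$ almost surely. Taking expectations gives $L(\pi_e)\le\mathbb E[Y(\pi_e)]$, *with equality if both inequalities in (2) are equalities.*

Every model in $S_U(X)$, pooled or not, is above $\pi_e$. The same lines, with the inequalities reversed and $S_U,u,Y_{\max}$ in place of $S_L,\ell,Y_{\min}$, give the upper bound and its equality case. $\square$

### A.2 Proof of Theorem 3.2

Fix an SCM that satisfies the assumptions and induces $P$. Let $\mathcal M_L$ have the same noise variables and structural equations, except that its potential outcomes are

$$
Y^L(t):=\max\{Y(\pi):\pi\in\mathcal T,\ t_\pi\preceq t\},\qquad \max\varnothing:=Y_{\min}. \tag{4}
$$

The right side is a function of $(t,X,\epsilon_Y)$, so it defines an outcome equation of the form required by Assumption 2.1. It does not involve $\pi_e$.

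**Step 1: The assumptions hold.** The values of $Y^L$ lie in $[Y_{\min},Y_{\max}]$. If $t\preceq t'$, transitivity shows that every term in the maximum for $t$ also appears in the maximum for $t'$. So $Y^L$ satisfies (1).

**Step 2: The data are unchanged.** Let $\pi\in\mathcal T$. The maximum defining $Y^L(\pi)=Y^L(t_\pi)$ includes the term $Y(\pi)$, and by (1) no term is larger. So $Y^L(\pi)=Y(\pi)$. In particular, the observed outcome is $Y^L(\Pi)=Y$, and $\mathcal M_L$ induces $P$.

**Step 3: The bound is attained.** Let $\pi_e$ be any policy. By Definition 3.1, the trialed models below $\pi_e$ form the set $\mathbf\Pi^e_{\le}(X)$ if $\pi_e(X)\ne a_0$, and $\mathbf\Pi^e(X)$ otherwise. In either case, $S_L(X)$ consists of the members of this set that are above all of its members. As the set is finite, $S_L(X)$ is empty only if the set is empty.

If $\Pi\in S_L(X)$, then by (1) the maximum defining $Y^L(\pi_e)$ is attained at $\Pi$, so $Y^L(\pi_e)=Y$. If $S_L(X)=\varnothing$, the maximum is empty, so $Y^L(\pi_e)=Y_{\min}$. Thus both inequalities in (2) are equalities in $\mathcal M_L$, and the policy value of $\pi_e$ there is $L(\pi_e)$.

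For $\mathcal M_U$, use

$$
Y^U(t):=\min\{Y(\pi):\pi\in\mathcal T,\ t\preceq t_\pi\},\qquad \min\varnothing:=Y_{\max}.
$$

This is (4) with both $\preceq$ and the order on outcomes reversed. The double reversal preserves (1), and it exchanges $S_L$ with $S_U$ and $Y_{\min}$ with $Y_{\max}$. Steps 1–3 therefore show that $\mathcal M_U$ satisfies the assumptions, induces $P$, and has policy value $U(\pi_e)$ for every $\pi_e$. $\square$
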